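# Joint Bayesian models for mixed-type bounded data that adapt to every full conditional density

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint model for compositional and interval-bounded variables yields a regression of each group of variables on the others. The usual theory gives these regressions only the accuracy of the joint density, which can be far below their own. We show that this loss is avoidable.

Given a prior on positive continuous conditional densities for each choice of response, we construct one joint prior that does not depend on the sample size $n$. Under its ordinary posterior, every full conditional satisfies an oracle inequality governed by its own prior, with remainder $O(\log n/n)$. The true density need only have finite entropy. The loss is the squared Hellinger distance averaged over the observed predictors. If the given priors charge only functions between two fixed positive constants, the loss may also be integrated over the predictor distribution. In particular, under one prior on multivariate Bernstein polynomials, all positive anisotropic Hölder full conditionals contract at their own minimax rates, adaptively and without logarithmic factors. Known bounds are needed for the integrated loss.

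For marginals and partial conditionals we prove a result on posterior means. Under a second prior, the posterior mean matches countably many arbitrary estimators, each in its own problem, in Kullback–Leibler risk with leading constant one. This holds on prescribed compact classes of continuous densities, after averaging over a window of sample sizes. Both priors are obtained by existence arguments.

## 1 Introduction

A health survey may record, for one person, the composition of a diet, the division of a day among activities, and several measurements with known ranges. A composition with $m+1$ parts is a point of the simplex
$$
\mathbb S_m=\{s\in[0,1]^m:\ s_1+\dots+s_m\le 1\},
$$
and a rescaled bounded measurement is a point of $\mathbb S_1=[0,1]$. An observation therefore lies in a product of simplices, which we call blocks.

Such data rarely come with a single response. A joint density is attractive because one fit gives mutually compatible regressions of every group of blocks on the remaining ones. We call these regressions the full conditionals. A full conditional may, however, be much smoother than the joint density, or depend on few variables. A model tuned by the joint likelihood has no evident reason to exploit this.

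In the frequentist literature, optimal estimation of one conditional density is well understood (Efromovich, 2007). Bickel and Ritov (2003) studied when one rate-optimal estimator also estimates many functionals efficiently. For sequential prediction of binary outcomes, Chernov and Vovk (2009) constructed a forecaster that competes with several experts, each under the expert's own proper mixable loss. Their forecaster is not derived from a prior on the distribution of the data.

Bayesian regression through a joint mixture goes back to Müller et al. (1996). Building on Petrone (1999) and Barrientos et al. (2015), Liu et al. (2025) introduced random Bernstein polynomials on products of simplices. Their Theorem 4.5 transfers consistency from the joint density to marginals and full conditionals. Such a transfer can deliver only the joint rate. Wade et al. (2014) described how fitting the predictors can damage the regression. Adaptive rates are known for priors placed directly on one conditional density (Shen and Ghosal, 2016; Norets and Pati, 2017; Norets and Stenborg Petterson, 2026). Norets and Pati remarked that it is unclear whether a joint model can attain these rates when the conditional is smoother than the joint density.

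For one response fixed in advance, it suffices to give independent priors to the conditional density and the predictor density. This device does not extend to all responses at once. Already for two-way tables, parameter independence in both orders essentially forces a Dirichlet prior (Geiger and Heckerman, 1997). Averaging factorized priors offers no guarantee either, since the posterior chooses among them by joint fit. To our knowledge, no joint posterior has been shown to adapt to all of its full conditionals.

Our main result, Theorem 4.4, merges arbitrary priors on positive continuous conditional densities, one for each response, into one joint prior. If the true density has finite entropy, each full conditional then contracts at the rate set by the mass that its own prior gives to neighborhoods of the truth, up to a remainder $O(\log n/n)$ in squared distance. The distance is evaluated at the observed predictors, or integrated over them when the priors are uniformly bounded above and below. No smoothness of the predictor density is assumed, and the likelihood is not tempered.

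Theorem 4.6 uses a different prior to treat all marginals and partial conditionals. It concerns the risk of the posterior mean on compact classes, averaged over neighboring sample sizes. It is a Bayesian counterpart of the theorem of Chernov and Vovk. It is also a many-loss counterpart of Ryabko's (2017) theorem that, for finite alphabets, Bayesian mixtures match any predictor in asymptotic average logarithmic loss.

Section 2 fixes notation. Section 3 gives an adaptive prior for one conditional density. Section 4 constructs the joint priors and states their properties. Section 5 contains examples, and Section 6 discusses limitations. All proofs are in the supplement that follows the references.

## 2 Bernstein polynomials and conditional densities

Let $\Delta=\mathbb S_{d_1}\times\dots\times\mathbb S_{d_B}\subset[0,1]^d$, where $d=\sum_l d_l$. Densities are taken with respect to the uniform probability measure $\mu$ on $\Delta$. We write $\mathcal G$ for the continuous densities, with the supremum norm, and $\mathcal G_+$ for the strictly positive ones. Priors are Borel probability measures. The data $X^n=(X_1,\dots,X_n)$ are i.i.d. with density $g_0$, and $E_0$ is the corresponding expectation. Put
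$$
H(g_0)=\int g_0\log g_0\,d\mu,\qquad w_n=\frac1{n(n+1)}\quad(n\ge1).
$$

For $I\subset\{1,\dots,B\}$, let $x_I$, $\mu_I$ and $g_I$ be the blocks in $I$, their uniform measure and their marginal density, with $g_\emptyset=1$. For disjoint $S\ne\emptyset$ and $T$, set $g_{S|T}=g_{S\cup T}/g_T$. This is a full conditional when $T=S^c$. The joint density is the case $S=\{1,\dots,B\}$.

A conditional density for $(S,T)$ is a function $q(x_S,x_T)\ge0$ with $\int q\,d\mu_S=1$. For a prior $Q$ on positive continuous conditional densities, define the resolvability
$$
r_n(Q,g_0)=\inf_{\epsilon>0}\left\{\epsilon^2-\frac1n\log Q\left(q:\int g_0\log\frac{g_{0,S|T}}{q}\,d\mu\le\epsilon^2\right)\right\}.\tag{1}
$$
This is the squared rate given by the usual prior mass condition in the regression of $x_S$ on $x_T$ (Barron and Cover, 1991; Zhang, 2006).

Let $\mathcal P$ be the cone of nonnegative linear combinations of monomials in the coordinates $x_{l,i}$ and the last parts $1-\sum_i x_{l,i}$. It is closed under multiplication and under integration over blocks. The parts of a block sum to one, so all the monomials can be raised to a common degree in each block. Hence the densities in $\mathcal P$ are the mixtures of products of Dirichlet and beta densities used by Liu et al. (2025). Following them, we call these multivariate Bernstein polynomial (MBP) densities.

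We also use the Bernstein–Durrmeyer operator $D_k$ (Derriennic, 1985). Independently for each block, draw multinomial counts $J_l$ from $k$ trials with the parts of $x_l$ as probabilities, and then draw $Y_l\sim\mathrm{Dirichlet}(J_l+1)$. Set $D_kf(x)=Ef(Y)$.

This operator preserves upper and lower bounds and maps nonnegative functions into $\mathcal P$. Its kernel is a product of symmetric Markov kernels, so it preserves densities and conditional densities. Since $E\|Y-x\|^2=O(1/k)$ uniformly in $x$, we have $\|D_kf-f\|_\infty\to0$ uniformly over compact sets of continuous functions.

## 3 A class of random conditional Bernstein polynomials

### 3.1 Definition

The following prior for one regression will serve as an input to Section 4. Spreading mass block by block to avoid logarithmic factors is an idea from Gao and Zhou (2016).

**Definition 3.1.** Fix disjoint $S\ne\emptyset$ and $T$, containing $d'$ coordinates in total, and fix $C\in(1,\infty]$. Let $Q^C_{S|T}$ be the law of the function $q$ generated as follows.

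1. Draw $N$, $R$, and $m_{j,i}$ for $0\le j\le N$ and $1\le i\le d'$, independently from the distribution $(w_n)$.
2. For each $j$, consider the polynomials of degree at most $m_{j,i}$ in coordinate $i$, with the supremum norm on $[0,1]^{d'}$. Draw $f_j$ uniformly from the centered ball of radius $R2^{-j}$ in this space, independently over $j$.
3. Let $\bar f$ be $\sum_jf_j$ truncated to $[1/R',R']$, where $R'=\min(R,C)$. Put $\tilde q=\bar f/\int\bar f\,d\mu_S$.
4. Set $q=D_k\tilde q$, where $k$ is the least positive integer with $\|D_k\tilde q-\tilde q\|_\infty\le2^{-N}$.

Thus $q$ is a positive conditional density in $\mathcal P$. If $C<\infty$, its values lie in $[C^{-2},C^2]$.

### 3.2 Properties

Let $\beta\in(0,\infty]^{d'}$ and $L\ge1$. Write $q_0\in\mathcal H^C(\beta,L)$ if $q_0$ is a conditional density with values in $[1/L,L]\cap[1/C,C]$ that has a continuous extension to $[0,1]^{d'}$, bounded by $L$, with the following properties.

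- If $\beta_i<\infty$, every section in coordinate $i$ has Hölder norm of order $\beta_i$ at most $L$.
- If $\beta_i=\infty$, the extension does not depend on coordinate $i$.

We always assume that $p=\sum_i1/\beta_i>0$. The usual minimax rate for this smoothness is $n^{-1/(2+p)}$; see Yang and Barron (1999) and Efromovich (2007). The next result is proved in Section S1.

**Theorem 3.2.** *There is a constant $c=c(\beta,L)$ such that, whenever $g_{0,S|T}$ has a version in $\mathcal H^C(\beta,L)$,*
$$
r_n(Q^C_{S|T},g_0)\le c\,n^{-2/(2+p)}\qquad\text{for all }n\ge1.
$$

## 4 Joint priors on $\Delta$

### 4.1 The prior model

For every nonempty $S\subset\{1,\dots,B\}$, let $Q_S$ be an arbitrary prior on positive continuous conditional densities for $(S,S^c)$. We combine two operations on priors.

The first is a Gibbs update with a random conditional. Given a prior $\nu$ on $\mathcal G_+$, draw $g\sim\nu$, choose a nonempty $S$ uniformly, and draw $q\sim Q_S$ independently of $g$. Let $\Gamma\nu$ be the law of $g_{S^c}\,q$. This update replaces one full conditional and leaves the density of its predictors unchanged. Heckerman et al. (2000) used Gibbs updates to reconcile fitted conditionals. Here the updates act on the prior.

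The second operation replaces a prior by finitely many atoms, one of which accounts for an appreciable share of the integrated root likelihood. For $x^n\in\Delta^n$, write
$$
W_g=\prod_{t=1}^ng(x_t)^{1/2}.
$$
Section S2.1 contains the proof of the following lemma.

**Lemma 4.1.** *Let $\nu$ be a prior on $\mathcal G_+$, and let $n\ge1$ and $a\ge1$. There is a finitely supported probability measure $\tau$ such that, outside a set of $\mu^n$-measure at most $2e^{-a}$,*
$$
\int W_g\,\nu(dg)\le\min\Big\{e^{a/2},\ 4e^{-a}+36a^3\max_g\tau(\{g\})W_g\Big\}.\tag{2}
$$
*The atoms of $\tau$ can be taken in any given Borel set of $\nu$-probability one.*

The lemma adapts a principle of algorithmic statistics: data that have many good descriptions also have a shorter one (Vereshchagin and Vitányi, 2004).

**Definition 4.2.** Let $\rho_0=\delta_1$ be the point mass at the uniform density. Given $\rho_k$, obtain $\tau_{k,n}$ from Lemma 4.1 with $\nu=\rho_k$ and $a=n^2+k+3$, and put
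$$
\rho_{k+1}=\tfrac12\Gamma\rho_k+\tfrac12\sum_{n\ge1}w_n\tau_{k,n}.
$$
Set
$$
\rho=\sum_{k\ge0}2^{-k-1}\rho_k,\qquad \tau=\sum_{k\ge0}\sum_{n\ge1}2^{-k-1}w_n\tau_{k,n}.
$$
The *merged prior* is the discrete prior
$$
\Pi(\{g\})=\frac{\tau(\{g\})^2}{\sum_{g'}\tau(\{g'\})^2}.
$$

The prior $\Pi$ does not depend on the sample size. If every $Q_S$ is concentrated on $\mathcal P$, we take all atoms in $\mathcal P$, so that $\Pi$ is a prior on MBP densities. We likewise choose the atoms to satisfy any bounds of the form $\Lambda^{-|I|}\le g_I\le\Lambda^{|I|}$ that hold $\rho_k$-almost surely.

Summing the recursion gives
$$
\rho=\tfrac12\delta_1+\tfrac14\Gamma\rho+\tfrac14\tau.\tag{3}
$$
The inequality $\rho\ge\Gamma\rho/4$ takes the place of prior independence, and it holds for all responses together. The inequality $\rho\ge\tau/4$ ensures that the selected atoms are themselves subject to the updates.

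### 4.2 Properties of the merged prior

#### 4.2.1 Comparison with a fractional posterior

Let $\rho_{1/2}(dg\mid x^n)\propto W_g\,\rho(dg)$. Such fractional posteriors can be controlled by prior mass alone (Walker and Hjort, 2001; Zhang, 2006; Bhattacharya et al., 2019). Discrete priors with summable square roots were used for a related purpose by Barron and Cover (1991) and Walker (2004).

In those arguments the error includes the complexity of the whole density. We need a comparison that costs less than the complexity of a single conditional. It is proved in Section S2.2.

**Theorem 4.3.** *There are an absolute constant $c_*\ge1$ and sets $E_n\subset\Delta^n$ with $\mu^n(E_n)\le e^{-n^2}$ such that the ordinary posterior of the merged prior satisfies*
$$
\Pi(\cdot\mid x^n)\le c_*n^{10}\,\rho_{1/2}(\cdot\mid x^n)\qquad\text{for all }n\ge1,\ x^n\notin E_n.
$$

#### 4.2.2 Contraction of the full conditionals

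For $T=S^c$, define
$$
h^2(g;x_T)=1-\int\sqrt{g_{S|T}\,g_{0,S|T}}\,d\mu_S .
$$
Its averages over the observed predictors and over their true distribution are
$$
h_{n,S}^2(g)=\frac1n\sum_{t=1}^nh^2(g;X_{t,T}),\qquad h_S^2(g)=\int h^2(g;x_T)\,g_{0,T}(x_T)\,d\mu_T.
$$
The integrated $L_1$ distance of Liu et al. (2025) is at most $\sqrt8\,h_S(g)$. The main theorem and its corollary are proved in Section S2.3.

**Theorem 4.4.** *Let $\Pi$ be the merged prior of an arbitrary family $(Q_S)$ as in Section 4.1. There is an absolute constant $c$ with the following property. For any $n\ge1$, any nonempty $S$, and any density $g_0$ with $H(g_0)<\infty$, put*
$$
\delta_{n,S}=r_n(Q_S,g_0)+\frac{10\log n+B+H(g_0)+c}{n}.
$$

*(i) The posterior satisfies*
$$
E_0\int h_{n,S}^2(g)\,\Pi(dg\mid X^n)\le\delta_{n,S}.
$$

*(ii) If all the priors in the family are concentrated on functions with values in $[1/\Lambda,\Lambda]$, then also*
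$$
E_0\int h_S^2(g)\,\Pi(dg\mid X^n)\le\Lambda^{2B}\delta_{n+1,S}.
$$

The bound for $S$ does not involve the resolvability of any other regression. The predictor density may be discontinuous, unbounded, or zero on large sets. The priors for the other responses may even be misspecified.

**Corollary 4.5.** *Fix $C\in(1,\infty]$. There is one prior $\Pi$ on MBP densities such that the following holds for every $S$, $\beta$, $L$ and $H_0<\infty$. Uniformly over $g_0$ with $H(g_0)\le H_0$ and $g_{0,S|S^c}\in\mathcal H^C(\beta,L)$,*
$$
E_0\int h_{n,S}^2(g)\,\Pi(dg\mid X^n)=O\big(n^{-2/(2+p)}\big).
$$
*If $C<\infty$, the same bound holds for $h_S^2$.*

By Markov's inequality, each such full conditional contracts at its own rate $n^{-1/(2+p)}$. The prior uses no knowledge of the response, the smoothness, or the relevant predictors.

### 4.3 Marginal and partial conditional distributions

We now allow some variables to be integrated out. A *target* is a pair $(u,v)$ of Borel maps from $\Delta$ to Euclidean spaces, representing the distribution of $u(X)$ given $v(X)$. A constant $v$ gives a marginal. Using fixed regular conditional distributions of $\mu$, put
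$$
g_{u,v}=E_\mu[g\mid u,v],\qquad g_v=E_\mu[g\mid v],\qquad g_{u|v}=g_{u,v}/g_v.
$$
The choice $u=x_S$, $v=x_T$ recovers $g_{S|T}$.

An estimator $\hat q$ assigns to each sample $x^t$, jointly measurably, a nonnegative function $\hat q_t$ of $(u,v)$ with $E_\mu[\hat q_t\mid v]=1$. Its risk is
$$
R_t(g,\hat q)=E_g\int g\log\frac{g_{u|v}}{\hat q_t}\,d\mu .
$$
For a prior $\Pi$, let $\hat g_t=\int g\,\Pi(dg\mid X^t)$ be the posterior mean. We write $R_t(g,\Pi)$ for the risk of its conditional $\hat g_{t,u|v}$. The next two results are proved in Sections S2.4 and S2.5.

**Theorem 4.6.** *For $j\ge1$, let $\hat q^j$ be any estimator of any target $(u_j,v_j)$, with risk denoted by $R^j_t$. Let $\mathcal K_1,\mathcal K_2,\dots$ be nonempty compact subsets of $\mathcal G$. Let $\Pi_0$ be any prior on $\mathcal G$, and let $\lambda\in(0,1]$.*

*There is a prior $\Pi_1$ on MBP densities such that $\Pi^\star=(1-\lambda)\Pi_0+\lambda\Pi_1$ satisfies*
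$$
\sum_{t=n}^{n+b-1}R^j_t(g,\Pi^\star)\le\sum_{t=n}^{n+b-1}R^j_t(g,\hat q^j)+2\log(jlnb)+\log\frac1\lambda+5\tag{4}
$$
*for all positive integers $j,l,n,b$ and all $g\in\mathcal K_l$.*

The competing estimators need not be Bayesian or compatible with one another, and the densities may vanish. One may take $\Pi_0$ to be the prior of Liu et al. (2025). An arbitrarily small contamination of that prior then satisfies (4).

**Corollary 4.7.** *Fix countably many pairs, each consisting of a target and a nonempty compact class $\mathcal K\subset\mathcal G$. One prior $\Pi^\star$ on MBP densities has both of the following properties.*

*(i) Let $\mathcal R_n=\inf_{\hat q}\sup_{g\in\mathcal K}R_n(g,\hat q)$ be the minimax risk of one of the pairs. If $n\mathcal R_n/\log n\to\infty$, there are integers $b_n=o(n)$ with*
$$
\sup_{g\in\mathcal K}\frac1{b_n}\sum_{t=n}^{n+b_n-1}R_t(g,\Pi^\star)\le(1+o(1))\,\mathcal R_n.
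$$

*(ii) Suppose that $g_0$ is Hölder continuous of some positive order. For all disjoint $S\neq\emptyset$ and $T$ with $g_{0,S|T}\in\mathcal H^\infty(\beta,L)$, the risk for the target $(x_S,x_T)$ satisfies*
$$
\frac1n\sum_{t=n}^{2n-1}R_t(g_0,\Pi^\star)=O\big(n^{-2/(2+p)}\big).
$$

## 5 Illustrations

### 5.1 Rough main effects and a smooth interaction

The application of Liu et al. (2025) has sample space $\mathbb S_3\times\mathbb S_2\times[0,1]^3$. Write $x=(x_1,x_2,z)$ for diet, movement, and the three bounded variables. Suppose that
$$
g_0(x)\propto\exp\{\phi_1(x_1)+\phi_2(x_2)+\phi_3(z)+\psi(x)\},
$$
where the $\phi_i$ are Lipschitz and $\psi\in C^8([0,1]^8)$. The main effects of the predictors cancel from each full conditional. Corollary 4.5 gives the following rates under one posterior.

| Density | $p$ | Rate |
|---|---|---|
| joint | $8$ | $n^{-1/10}$ |
| diet given the rest | $3+5/8$ | $n^{-8/45}$ |
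| movement given the rest | $2+6/8$ | $n^{-4/19}$ |

A transfer from the joint bound would give $n^{-1/10}$ in every row.

### 5.2 Unknown conditional independence

Let $g_0$ be a positive $\beta$-Hölder density on $[0,1]^B$ that is Markov with respect to an unknown graph. If vertex $l$ has $k_l$ neighbors, its full conditional depends on $k_l+1$ coordinates. Corollary 4.5 gives it the rate $n^{-\beta/(2\beta+k_l+1)}$, simultaneously for all $l$. For a cycle, all these rates equal $n^{-\beta/(2\beta+3)}$, and only the constants depend on $B$.

## 6 Concluding remarks

Using one coherent Bayesian model need not slow down any of its full conditionals. Stability under random Gibbs updates separates each regression from the fit to its predictors, and Theorem 4.3 carries this separation over to the ordinary posterior.

The results have several limits. The integrated loss in Theorem 4.4 requires fixed bounds on the conditional priors. For marginals and partial conditionals, we obtain their own rates only for the posterior mean, averaged over sample sizes. We have not shown that one prior satisfies both Theorems 4.4 and 4.6, and we make no claim about the rates of the unmodified Dirichlet process prior. Finally, one construction uses exponentially many atoms at each step and the other uses a fixed point theorem. Neither gives an efficient algorithm.

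---

# Supplementary material

## S1 Proof of the result from Section 3

Let $q_0=g_{0,S|T}$, extended to the cube. The constants in this section depend only on $\beta$ and $L$.

We use the multivariate Jackson theorem (Timan, 1963, Section 5.3). It provides a polynomial of degree at most $m_i$ in coordinate $i$ whose uniform distance from $q_0$ is at most
$$
c\sum_{i:\beta_i<\infty}(m_i+1)^{-\beta_i}.
$$
Take $m_{j,i}=\lfloor2^{j/\beta_i}\rfloor$. We obtain polynomials $P_j$ with $\|P_j-q_0\|_\infty\le c_02^{-j}$, where we may assume $c_0\ge L$. The polynomial spaces are nested, and the $j$th has dimension $v_j\le2^{d'}2^{jp}$. With $P_{-1}=0$, we have $\|P_j-P_{j-1}\|_\infty\le3c_02^{-j}$.

Fix $N\ge1$ and $R=\lceil6c_0\rceil$. Step 1 of Definition 3.1 selects these values and these degrees with probability at least $e^{-cN^2}$. The ball with center $P_j-P_{j-1}$ and radius
$$
\eta_j=\tfrac12R\,2^{-j}\,4^{-(N-j)}
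$$
lies inside the ball from which $f_j$ is drawn. Its probability is therefore the volume ratio $2^{-(2(N-j)+1)v_j}$. Because $p>0$,
$$
N^2+\sum_{j=0}^N\{2(N-j)+1\}v_j\le c\,2^{Np}.
$$
Since $\sum_j\eta_j\le R2^{-N}$, with probability at least $\exp(-c2^{Np})$ we have
$$
\Big\|\sum_jf_j-q_0\Big\|_\infty\le(R+c_0)2^{-N}\le2R\,2^{-N}.
$$

On the sample space, $q_0$ takes values in $[1/R',R']$, so truncation does not increase this error. The normalizer $\int\bar f\,d\mu_S$ is at least $1/R$ and lies within $2R2^{-N}$ of one. Consequently
$$
\|q-q_0\|_\infty\le\{2R^2(1+L)+1\}2^{-N}.
$$
Given $\epsilon\in(0,1]$, choose the least $N$ that makes the right side at most $\epsilon$. This gives
$$
-\log Q^C_{S|T}(\|q-q_0\|_\infty\le\epsilon)\le c\,\epsilon^{-p}.
$$

If $\|q-q_0\|_\infty\le\epsilon\le1/(2L)$, then $q\ge1/(2L)$. For every $x_T$,
$$
\int q_0\log\frac{q_0}{q}\,d\mu_S\le\int\frac{(q-q_0)^2}{q}\,d\mu_S\le2L\epsilon^2.
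$$
Thus the resolvability (1) is at most $2L\epsilon^2+c\epsilon^{-p}/n$. Taking $\epsilon=n^{-1/(2+p)}/(2L)$ proves Theorem 3.2. ∎

## S2 Proofs of results from Section 4

### S2.1 Proof of Lemma 4.1

Put $M(x^n)=\int W_g^2\,\nu(dg)$. Since $\int M\,d\mu^n=1$, the set $\{M>e^a\}$ has measure at most $e^{-a}$. Off this set, the first bound in (2) follows from the Cauchy–Schwarz inequality.

Let $N=\lceil ae^{4a}\rceil$. Draw $g_1,\dots,g_N$ independently from $\nu$, and set
$$
\tau=\frac1{\ell_N}\sum_{i=1}^N\frac{\delta_{g_i}}{i},\qquad \ell_N=\sum_{i=1}^N\frac1i\le1+\log(2ae^{4a})\le6a.
$$

Fix $x^n$ with $M(x^n)\le e^a$. The function $s\mapsto s\,\nu(W_g\ge s)$ is upper semicontinuous. It therefore attains a maximum $\sigma$ on $[e^{-a},e^{2a}]$, at a point $s_0$. Splitting the integral at the ends of this interval gives
$$
\int W_g\,d\nu=\int_0^\infty\nu(W_g\ge s)\,ds\le e^{-a}+3a\sigma+\int_{e^{2a}}^\infty\frac{M}{s^2}\,ds\le2e^{-a}+3a\sigma.
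$$
If $\sigma\le e^{-2a}$, then $3a\sigma\le2e^{-a}$ and (2) holds.

Otherwise, $\pi=\nu(W_g\ge s_0)=\sigma/s_0$ is at least $e^{-4a}$. Hence $\lceil a/\pi\rceil\le\min(N,2a/\pi)$. With probability at least $1-e^{-a}$, some $i\le\lceil a/\pi\rceil$ has $W_{g_i}\ge s_0$. For this $i$,
$$
\tau(\{g_i\})W_{g_i}\ge\frac{\pi s_0}{12a^2}=\frac{\sigma}{12a^2},
$$
and (2) holds again.

By Fubini's theorem, the set on which $M\le e^a$ and (2) fails has expected $\mu^n$-measure at most $e^{-a}$. Choose a realization for which its measure is at most $e^{-a}$ and all the $g_i$ lie in the given set of probability one. ∎

### S2.2 Proof of Theorem 4.3

Let $E_n$ be the union over $k$ of the exceptional sets of $\tau_{k,n}$. Then
$$
\mu^n(E_n)\le\sum_{k\ge0}2e^{-n^2-k-3}\le e^{-n^2}.
$$
Fix $x^n\notin E_n$, and put
$$
Z_k=\int W_g\,d\rho_k,\qquad Z=\int W_g\,d\rho=\sum_k2^{-k-1}Z_k,\qquad m=\sup_g\tau(\{g\})W_g.
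$$
Since $Z_0=1$, we have $Z\ge1/2$.

The first bound in (2) gives $Z_k\le e^{(n^2+k+3)/2}$. As $\sqrt e<2$, the sum $Z$ is finite. For the same reason, there is an absolute integer $\kappa$ such that
$$
\sum_{k\ge\kappa n^2}2^{-k-1}Z_k\le\tfrac18.
$$

For $k<\kappa n^2$, we use the second bound in (2). Here $4\le a\le(\kappa+4)n^2$, and $2^{-k-1}\tau_{k,n}\le\tau/w_n\le2n^2\tau$. Therefore
$$
Z\le\tfrac18+4e^{-4}+72\kappa(\kappa+4)^3n^{10}m.
$$
The first two terms sum to less than $1/4\le Z/2$. Thus $Z\le c'n^{10}m$ for an absolute constant $c'\ge1$.

By (3), $\tau\le4\rho$, so $0<m\le4Z<\infty$. The likelihood of $g$ is $W_g^2$. For any Borel set $\mathcal A$, it follows that
$$
\Pi(\mathcal A\mid x^n)=\frac{\sum_{g\in\mathcal A}\{\tau(\{g\})W_g\}^2}{\sum_g\{\tau(\{g\})W_g\}^2}\le\frac{m\int_{\mathcal A}W_g\,d\tau}{m^2}\le4c'n^{10}\,\frac{\int_{\mathcal A}W_g\,d\rho}{Z}.\qquad∎
$$

### S2.3 Proofs of Theorem 4.4 and Corollary 4.5

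*Part (i).* Fix $S$ and let $T=S^c$. Define
$$
U(q)=\prod_{t=1}^n\left\{\frac{q(X_t)}{g_{0,S|T}(X_t)}\right\}^{1/2},\qquad V(g)=\prod_{t=1}^ng_T(X_{t,T})^{1/2},\qquad D(g)=n\,h_{n,S}^2(g).
$$
The integral $\int V\,d\rho$ is at least $1/2$. It has mean at most one under $\mu^n$, so it is finite almost surely. Let $\nu(dg)\propto V(g)\rho(dg)$. This probability measure depends only on the predictors, and
$$
\rho_{1/2}(dg\mid X^n)=\frac{U(g_{S|T})\,\nu(dg)}{\int U(g_{S|T})\,d\nu}.
$$

We first bound the denominator. The density $g_Tq$ has predictor marginal $g_T$ and full conditional $q$. By (3), $\rho$ dominates $2^{-B-2}$ times the law of $g_Tq$ under $\rho\otimes Q_S$. Hence
$$
\int U(g_{S|T})V(g)\,d\rho\ge2^{-B-2}\int V\,d\rho\int U(q)\,dQ_S.
$$
The integrated likelihood of the predictors cancels, leaving
$$
\int U(g_{S|T})\,d\nu\ge2^{-B-2}\int U(q)\,dQ_S.\tag{5}
$$

Next, for fixed $g$, the conditional mean of $U(g_{S|T})$ given the predictors is
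$$
\prod_{t=1}^n\{1-h^2(g;X_{t,T})\}\le e^{-D(g)}.
$$
Both $\nu$ and $D$ are functions of the predictors. By Tonelli's theorem, the variable
$$
F=\int e^{D(g)}U(g_{S|T})\,\nu(dg)
$$
therefore satisfies $E_0F\le1$.

Take $\epsilon>0$ for which the set $\mathcal A$ of conditional densities in (1) has positive $Q_S$-probability. Let $Q'$ be $Q_S$ conditioned on $\mathcal A$. Using (5), Jensen's inequality and $\log F\le F-1$, we obtain
$$
0\le\log\Big\{c_*n^{10}\int e^{D(g)}\rho_{1/2}(dg\mid X^n)\Big\}\le Y,
$$
where
$$
Y=\log(c_*n^{10})+(F-1)+(B+2)\log2-\log Q_S(\mathcal A)-\int\log U(q)\,dQ'.
$$
For $q\in\mathcal A$, we have $-E_0\log U(q)\le n\epsilon^2/2$ and $E_0\log^+U(q)\le E_0U(q)\le1$. Fubini's theorem thus applies, and
$$
E_0Y\le\log(c_*n^{10})+B+2-\log Q_S(\mathcal A)+n\epsilon^2/2.
$$

Off $E_n$, Jensen's inequality and Theorem 4.3 give $\int D\,d\Pi(\cdot\mid X^n)\le Y$. On $E_n$ we use $D\le n$. Since $Y\ge0$,
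$$
E_0\int D(g)\,\Pi(dg\mid X^n)\le E_0Y+n\,P_0(X^n\in E_n).
$$
The divergence of the law of $X^n$ from $\mu^n$ is $nH(g_0)$. Applying the data processing inequality to the indicator of $E_n$ yields
$$
n^2P_0(X^n\in E_n)\le nH(g_0)+\log2.
$$
Combine the last three displays, divide by $n$, and take the infimum over $\epsilon$. This proves (i).

*Part (ii).* Consider the closed set of densities that satisfy
$$
\Lambda^{-|I|}\le g_I\le\Lambda^{|I|}\qquad\text{for every }I\subset\{1,\dots,B\}.\tag{6}
$$
It contains the uniform density. We claim that it is stable under each update $g'=g_{S^c}q$ with $1/\Lambda\le q\le\Lambda$.

If $I\cap S=\emptyset$, then $g'_I=g_I$. Otherwise, integrating the bounds on $q$ gives
$$
\Lambda^{-1}g_{I\setminus S}\le g'_I\le\Lambda\,g_{I\setminus S},
$$
and $|I\setminus S|\le|I|-1$. This proves the claim. By induction on $k$, all the $\rho_k$ and $\tau_{k,n}$ are concentrated on the set (6), and hence so is $\Pi$.

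Every atom of $\Pi$ therefore has values in $[\Lambda^{-B},\Lambda^B]$. Bayes' formula gives
$$
\Pi(dg\mid X^n)\le\Lambda^{2B}\,\Pi(dg\mid X^{n+1}).
$$
Since $X_{n+1}$ is independent of $X^n$,
$$
\begin{aligned}
E_0\int h_S^2(g)\,\Pi(dg\mid X^n)&=E_0\int h^2(g;X_{n+1,T})\,\Pi(dg\mid X^n)\\
&\le\Lambda^{2B}E_0\int h^2(g;X_{n+1,T})\,\Pi(dg\mid X^{n+1})\\
&=\Lambda^{2B}E_0\int h_{n+1,S}^2(g)\,\Pi(dg\mid X^{n+1}).
\end{aligned}
$$
The last equality holds because the posterior is symmetric in the observations. Part (i) completes the proof.

*The corollary.* Take $Q_S=Q^C_{S|S^c}$ and apply Theorem 3.2. The remainder in $\delta_{n,S}$ is $o(n^{-2/(2+p)})$ because $p>0$. When $C<\infty$, part (ii) applies with $\Lambda=C^2$. ∎

### S2.4 Proof of Theorem 4.6

We give each instance of (4) a component of the prior, chosen to be least favorable for that instance given the whole prior.

*Step 1: a family of priors.* For $i=(j,l,n,b)$, put
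$$
\omega_i=\tfrac\lambda2\,w_jw_lw_nw_b,\qquad \eta_i=\frac1{n+b}.
$$
Choose $k_i$ with $\|D_{k_i}g-g\|_\infty\le\eta_i$ on $\mathcal K_l$, and define
$$
\Phi_i(g)=\frac{D_{k_i}g+\eta_i}{1+\eta_i}.
$$
This is a continuous map into the MBP densities, and $g\le(1+\eta_i)\Phi_i(g)$ on $\mathcal K_l$.

Let $\mathcal X$ be the set of sequences $P=(P_i)$ in which $P_i$ is a probability measure on the set $\mathcal K_l$ belonging to $i$. In the product of the weak topologies, $\mathcal X$ is a compact, convex, metrizable subset of a Hausdorff locally convex space. Set
$$
\Pi_P=(1-\lambda)\Pi_0+\tfrac\lambda2\delta_1+\sum_i\omega_i\,P_i\circ\Phi_i^{-1},\qquad m^t_P=\int g^{\otimes t}\,d\Pi_P.
$$
Each $\Pi_P$ has the form required by the theorem, and $m_P^t\ge\lambda/2$.

*Step 2: continuity.* Suppose that $P^r\to P$. For each $i$, the density $\int\Phi_i(g)^{\otimes t}\,dP_i^r$ converges pointwise, and hence in $L_1$ by Scheffé's lemma. Summing over $i$ shows that $m^t_{P^r}\to m^t_P$ in $L_1(\mu^t)$.

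Fix a target $(u,v)$. Let $m^{t+1}_{P,u,v}$ and $m^{t+1}_{P,v}$ be the conditional expectations of $m_P^{t+1}$ in its last argument. They are also $L_1$-continuous in $P$, and they are at least $\lambda/2$. Their logarithms are therefore $L_1$-continuous in $P$. Now
$$
R_t(g,\Pi_P)=\int\big(g_{u,v}\log g_{u,v}-g_v\log g_v\big)\,d\mu-\int g^{\otimes(t+1)}\log\frac{m^{t+1}_{P,u,v}}{m^{t+1}_{P,v}}\,d\mu^{t+1}.
$$
Thus this risk is finite and jointly continuous on $\mathcal K_l\times\mathcal X$.

For a fixed estimator,
$$
R_t(g,\hat q)=\int g^{\otimes t}(x^t)\int\varphi(g_{u,v},g_v\hat q_t)\,d\mu\,d\mu^t,
$$
where $\varphi(y,z)=y\log(y/z)-y+z$ is nonnegative and lower semicontinuous. Fatou's lemma shows that this risk is lower semicontinuous in $g$.

*Step 3: a fixed point.* Define
$$
G_i(g,P)=\sum_{t=n}^{n+b-1}\{R^j_t(g,\Pi_P)-R^j_t(g,\hat q^j)\}\in[-\infty,\infty).
$$
This is upper semicontinuous in $g$, so it attains its maximum on $\mathcal K_l$. Let $\Psi(P)$ consist of those $P'\in\mathcal X$ for which
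$$
\int G_i(g,P)\,P_i'(dg)=\max_{g\in\mathcal K_l}G_i(g,P)\qquad\text{for every }i.
$$
The set $\Psi(P)$ is nonempty and convex.

To see that $\Psi$ has a closed graph, let $P^r\to P$ and $P'^r\to P'$ with $P'^r\in\Psi(P^r)$. By Step 2 and compactness, the risks of $\Pi_{P^r}$ converge uniformly on $\mathcal K_l$. The portmanteau theorem then gives, for each $g\in\mathcal K_l$,
$$
G_i(g,P)=\lim_rG_i(g,P^r)\le\limsup_r\int G_i(\cdot,P^r)\,dP_i'^r\le\int G_i(\cdot,P)\,dP_i'.
$$
Hence $P'\in\Psi(P)$.

By Glicksberg (1952), a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space to itself, has a fixed point. Fix $P\in\Psi(P)$ and put $\Pi^\star=\Pi_P$.

*Step 4: the value at the fixed point.* Fix $i=(j,l,n,b)$ and write $(u,v)=(u_j,v_j)$. Let
$$
Y=\prod_{t=n}^{n+b-1}\frac{\hat q_t^j(X_{t+1})}{\hat g_{t,u|v}(X_{t+1})},
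$$
so that $G_i(g,P)=E_g\log Y$.

Under the marginal density $m_P^{n+b}$, the conditional density of $X_{t+1}$ given $X^t$ is $\hat g_t$. Each factor of $Y$ then has conditional mean
$$
\int\hat g_t\,\frac{\hat q_t^j\,\hat g_{t,v}}{\hat g_{t,u,v}}\,d\mu=\int\hat q_t^j\,\hat g_{t,v}\,d\mu=1.
$$
It follows that $\int Y\,m_P^{n+b}\,d\mu^{n+b}=1$.

By Step 1 and the inequality $(1+\eta_i)^{n+b}\le e$,
$$
\int g^{\otimes(n+b)}\,dP_i\le\frac e{\omega_i}\,m_P^{n+b}.
$$
The fixed point property and Jensen's inequality now give
$$
\max_{g\in\mathcal K_l}G_i(g,P)=\int E_g\log Y\,dP_i\le\log\int E_gY\,dP_i\le1+\log\frac1{\omega_i}.
$$
Finally, $1/\omega_i\le32(jlnb)^2/\lambda$ and $1+\log32<5$. This proves (4). ∎

### S2.5 Proof of Corollary 4.7

Apply Theorem 4.6 with $\lambda=1$ to the countably many estimators and compact sets listed below.

*Part (i).* For each given pair, $\mathcal R_t$ is finite and nonincreasing in $t$. Include its class $\mathcal K$, and include an estimator whose maximal risk is at most $\mathcal R_t+1/t$ for every $t$. Take $b_n=\lceil(n\log n/\mathcal R_n)^{1/2}\rceil$. By assumption, $b_n=o(n)$ and $\log n/b_n=o(\mathcal R_n)$. By (4), the averaged risk is at most
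$$
\mathcal R_n+1/n+O(\log n/b_n)=(1+o(1))\mathcal R_n.
$$

*Part (ii).* For each $l\ge1$, include the set of densities with
$$
g\le l,\qquad|g(x)-g(y)|\le l\,\|x-y\|_\infty^{1/l}.
$$
These sets are compact by the Arzelà–Ascoli theorem, and $g_0$ belongs to one of them.

For each $(S,T)$, let $Q=Q^\infty_{S|T}$. Include the estimator $\hat q_t$ given by the mean of the measure proportional to $\prod_{s\le t}q(X_s)\,Q(dq)$. The product of these predictive densities telescopes, as in Yang and Barron (1999). Restricting $Q$ to the set in (1) and applying Jensen's inequality gives
$$
\sum_{t=0}^{2n-1}R_t(g_0,\hat q)=-E_0\log\int\prod_{s=1}^{2n}\frac{q(X_s)}{g_{0,S|T}(X_s)}\,Q(dq)\le2n\,r_{2n}(Q,g_0).
$$
All terms on the left are nonnegative, so the same bound holds for the sum over $n\le t<2n$. Theorem 3.2 and (4) with $b=n$ complete the proof. ∎
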